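# How Much Uniformity Does α-Equitable k-Center Need? Tight Thresholds for a Bounded Price of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In α-equitable $k$-center with aggregate fairness, a point may be at most $\alpha$ times as far from its center as the points similar to it are from theirs, on average. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas proved that the Price of Fairness (PoF) is bounded when all similarity sets are small balls of one common radius. We determine what should replace this hypothesis. If the radii vary by a factor of at most $\lambda$, the worst-case PoF is bounded **if and only if $\alpha\ge 1+\lambda$**. If the radii are unrelated, the threshold on $n$ points is $\alpha=\Theta(2^{\sqrt{\log_2 n}})$. Both results extend to sets that are not balls, and below the thresholds even $2k-1$ centers do not help. Similar points also need not be close: it suffices that a chain of short steps joins them. The main ingredient is a fact about finite metric spaces. Each contains a point $x$ whose distance to the center of any ball is $O(2^{\sqrt{\log_2 n}})$ times its average distance to the points of that ball, and this is tight already on the real line.

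## 1 Introduction

A clustering opens a few centers and sends every point to one of them. When the points are people and the centers are facilities, the distance travelled measures how well a person is served. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas [5] proposed that each person $j$ should be served about as well as a set $\mathcal S_j$ of people whom $j$ regards as peers. They showed that this requirement can make the $k$-center objective arbitrarily worse. They also found one case in which it costs only a constant factor and no extra centers. In that case, every point compares itself with the average over a small ball, and all the balls have the same radius.

A common radius is a strong requirement. When clinics are being placed, a city resident may compare her commute with those of people a few blocks away, while a farmer looks at the whole county. The experiments in [5] use unequal radii, which the authors consider more realistic, so the guarantee does not cover them. We ask whether uniformity is needed, and how much larger the fairness parameter must be without it.

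### 1.1 Formal problem definitions

An instance consists of an $n$-point metric space $(\mathcal C,d)$, an integer $2\le k<n$, a number $\alpha\ge2$, and a similarity set $\mathcal S_j\subseteq\mathcal C$ with $j\in\mathcal S_j$ for each point $j$. A solution is a set $S\subseteq \mathcal C$ of centers with an assignment $\phi:\mathcal C\to S$. Its cost is $\max_j d(j,\phi(j))$. It is *fair* if

$$d(j,\phi(j))\le \frac{\alpha}{|\mathcal S_j|}\sum_{y\in\mathcal S_j}d(y,\phi(y))\qquad\text{for all } j\in\mathcal C. \tag{1}$$

The problem EqCenter-AG asks for the cheapest fair solution with $|S|\le k$. Such a solution always exists for $\alpha\ge2$, and may not exist for $\alpha<2$ [5, Theorems 2.1 and 2.3]. Let $R^*$ be its cost, and let $R^*_{unf}$ be the optimal cost without (1). The *Price of Fairness* is $R^*/R^*_{unf}$.

We write $B(j,r)$ for the closed ball of radius $r$ around $j$. Logarithms have base 2 unless another base is shown.

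#### 1.1.1 Conditions on the similarity sets

Let $R_m=\max_j\max_{y\in\mathcal S_j}d(j,y)$. Following Brubach et al. [3], the paper [5] works under a locality condition, with $\psi=2$ as its canonical case.

**Assumption 1.1.** $R_m\le\psi R^*_{unf}$ for some $\psi=O(1)$.

Theorem 1.7 of [5] gives $\mathrm{PoF}\le5\max\{1,\psi\}$ under this assumption when $\mathcal S_j=B(j,r)$ for a common $r$. Its statement mentions only equal radii, but its proof uses that the sets are full balls. We relax the locality, the common radius and the shape, using three notions.

- **Chain distance.** Let $H_R$ be the graph on $\mathcal C$ that joins points at distance at most $R$. Let $U$ be the least $R\ge0$ for which every $\mathcal S_j$ lies in one component of $H_R$. Always $U\le R_m$, and the gap can be large. For $\mathcal C=\{1,\dots,n\}\subset\mathbb R$, $k=\lceil n/3\rceil$ and $\mathcal S_j=\mathcal C$, we have $U=R^*_{unf}=1$ and $R_m=n-1$.

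- **Regular sets.** For $\lambda\ge1$ and $0\le L<1$, the sets are *$(\lambda,L)$-regular* if there are numbers $0<a_j\le b_j$ such that, for all $i,j$,
$$\{y:d(j,y)<a_j\}\subseteq\mathcal S_j\subseteq B(j,b_j)\qquad\text{and}\qquad b_j\le\lambda a_i+L\,d(i,j).$$
Balls with radii within a factor $\lambda$ of each other are $(\lambda,0)$-regular. Balls whose radius is a positive $L$-Lipschitz function of the point are $(1,L)$-regular.

- **Round sets.** For $\sigma\ge1$, a set $P\ni j$ is *$\sigma$-round at $j$* if $d(j,y)\le\sigma\,d(j,z)$ for all $y\in P$ and $z\notin P$. The similarity sets are $\sigma$-round if each $\mathcal S_j$ is $\sigma$-round at $j$. Balls are 1-round, and so are nearest-neighbor sets with arbitrary tie-breaking.

Every family of similarity sets is $(\lambda,0)$-regular for some $\lambda$. If $r$ is the least distance from a point $j$ to a point outside $\mathcal S_j$, one can take $\lambda=\max\{1,R_m/r\}$.

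### 1.2 Our contributions and discussion of the results

Call a solution *inexpensive* if it is fair, uses at most $k$ centers, and has cost at most

$$\min\big\{\,5\max\{R^*_{unf},R_m\},\ \ 10\max\{R^*_{unf},U\}\,\big\}. \tag{2}$$

The first term gives the same PoF bound as in [5]. The second gives a bounded PoF whenever $U=O(R^*_{unf})$, without Assumption 1.1. Every inexpensive solution promised below can be found in polynomial time.

In the other direction, say that a class of similarity sets *fails at $\alpha$* if the following holds. For every $k\ge2$ and every $\Gamma$, some instance of the class satisfies Assumption 1.1 with $\psi=2$, and all its fair solutions with at most $2k-1$ centers cost at least $\Gamma R^*_{unf}$. The number $2k-1$ cannot be increased, because $2k$ centers always achieve cost $O(R^*_{unf})$ under Assumption 1.1 [5, Theorem 1.6].

Our first result is the exact condition that replaces the common radius.

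**Theorem 1.2.** *Let $\lambda\ge1$ and $0\le L<1$.*

1. *If $\alpha\ge\frac{1+\lambda}{1-L}$, every instance with $(\lambda,L)$-regular sets has an inexpensive solution.*
2. *If $2\le\alpha<\frac{1+\lambda}{1-L}$, then $(\lambda,L)$-regular sets fail at $\alpha$, even when $\mathcal S_j=B(j,b_j)$ and $a_j=b_j$ for all $j$.*

The result of [5] is the case $(\lambda,L)=(1,0)$. At $\alpha=2$ their hypothesis has no slack: allowing the radii to differ by any factor $1+\varepsilon$ makes the PoF unbounded. Moreover, no constant $\alpha$ works for all radii. The next theorem drops every relation between the radii and identifies how fast $\alpha$ must grow.

**Theorem 1.3.** *Let $\sigma\ge1$, $\kappa>1$, $\beta=1+\sigma$ and $h=\sqrt{\log_\beta\kappa}$. Consider $\sigma$-round similarity sets whose cardinalities are within a factor $\kappa$ of each other.*

1. *If $\alpha\ge1+5\beta^{\lceil h\rceil}$, every such instance has an inexpensive solution.*
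2. *If $2\le\alpha\le\frac12\beta^{\lfloor h\rfloor-1}-2$, this class fails at $\alpha$, even for $\mathcal C\subset\mathbb R$.*

The cardinality condition always holds with $\kappa=n$.

**Corollary 1.4.** *Consider instances with at most $n$ points whose similarity sets are balls satisfying Assumption 1.1 with $\psi=2$. Their PoF is at most $10$ if $\alpha\ge10\cdot2^{\sqrt{\log n}}+1$. It is unbounded if $2\le\alpha\le\frac18\cdot2^{\sqrt{\log n}}-2$.*

Constraint (1) becomes vacuous at $\alpha=n$, so the threshold is far below the trivial bound. It is nevertheless larger than every power of $\log n$. We determine it only up to a constant factor. Above the threshold, a single solution is fair for all local choices of balls at once (Corollary 3.8).

A common cardinality can replace the common radius with no loss in $\alpha$.

**Theorem 1.5.** *Suppose each $\mathcal S_j$ consists of the $K$ points nearest to $j$, including $j$, for a common $K$. Then an inexpensive solution exists for every $\alpha\ge2$.*

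Finally, the linear dependence on $U$ in (2) cannot be improved, even with a common radius and a common cardinality.

**Theorem 1.6.** *For all $\alpha\ge2$ and $u\ge1$, there is an instance with $\mathcal S_j=\mathcal C$ for all $j$, with $U=uR^*_{unf}$, and with PoF at least $u$.*

The two remaining features of the model are also necessary, as the four-point instance of [5, Theorem 2.4] shows. That instance has equal radii and $j\notin\mathcal S_j$, and its PoF is unbounded for every $\alpha$. If $j$ is added to $\mathcal S_j$, the sets become balls of a common radius. The PoF is then still unbounded under the *per-point* constraint of [5], which replaces the average in (1) by a minimum.

### 1.3 Related work

The closest work is [5]. From it we take the reduction of the PoF question to finding one fair center in each isolated cluster. We also use its algorithm for the non-isolated clusters, which supplies the constant 5 in (2). For a common radius, [5] finds the fair center by excluding cycles in a dependency graph. Our Lemma 3.1 is a potential-function version of that argument, and the potential is a normalized form of the ball value of Mettu and Plaxton [14]. We know of no earlier PoF bound for this model with unequal radii and $k$ centers.

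Individual fairness originates with Dwork et al. [8], and the Price of Fairness with [2, 4]. A different line of work gives each point its own radius within which it must be served [7, 11, 13]. There the radii bound service distances directly, and different points are not compared. Our count of centers uses the packing argument of Hochbaum and Shmoys [10].

Our metric statement has two relatives outside clustering. Approximate plurality points [1, 9] are also single points that withstand a family of objections, but the objections come from majority votes. In harmonic analysis, functions bounded on every ball by a constant times their average form the class $RH_\infty$ [6], which has also been studied for doubling measures on metric spaces [12]. We seek a centered inequality of this kind for some function $d(\cdot,x)$, with no doubling condition. We use no results from these two areas.

## 2 Structural properties of the problem

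For a nonempty set $P$, let $A_P(x)=\frac1{|P|}\sum_{y\in P}d(x,y)$, and abbreviate $A_{\mathcal S_j}$ to $A_j$. Averaging the triangle inequality over $P$ gives

$$|A_P(x)-A_P(x')|\le d(x,x')\le A_P(x)+A_P(x'). \tag{3}$$

A set $G\subseteq\mathcal C$ is *closed* if $\mathcal S_j\subseteq G$ for all $j\in G$. A point $x$ of a closed set $G$ is a *fair center* of $G$ if

$$d(j,x)\le\alpha A_j(x)\qquad\text{for all }j\in G.$$

Equivalently, sending all of $G$ to $x$ satisfies (1) on $G$. One space without a fair center is enough for failure.

**Lemma 2.1.** *Let $X$ be a finite metric space with similarity sets and no fair center, and let $\Delta$ be its diameter. Form an instance from $k$ copies of $X$, with all distances between copies at least $W>\Delta$. Then $R_m\le2R^*_{unf}$, and every fair solution with at most $2k-1$ centers costs at least $(W/\Delta)R^*_{unf}$.*

*Proof.* One center per copy gives $R^*_{unf}\le\Delta<W$. Hence the unfair optimum has exactly one center in each copy, which serves that copy. It follows that $R_m\le\Delta\le2R^*_{unf}$.

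A solution of cost less than $W$ serves every point within its own copy. If it has at most $2k-1$ centers, some copy has exactly one. If the solution were fair, that point would be a fair center of $X$. ∎

For large $W$, this construction preserves regularity, roundness, cardinalities, and the property of being a ball of a given radius. If $X\subset\mathbb R$, the copies can be translates of $X$.

Both examples below consist of sites with rapidly decreasing populations. Each site is ruled out as a center by the next, whose similarity set it dominates. The last site is ruled out because it lies close to the first.

**Proof of Theorem 1.2(2).** Put $\Lambda=\frac{\lambda+L}{1-L}$ and $\ell=L/\lambda$. Then $\alpha<\Lambda+1$, so we can fix $\delta\in(0,1)$ with

$$\alpha(1+\delta)<\Lambda+1+\delta. \tag{4}$$

Define
$$r_0=\Lambda,\qquad r_1=\Lambda/\lambda,\qquad r_{i+1}=\max\{1,\,r_i/(1+\ell)\}\quad(i\ge1).$$
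This sequence is non-increasing and eventually equals 1. (If $L=0$, already $r_1=1$.) Choose $m$ so that at least $\Lambda+2$ of the numbers $r_1,\dots,r_m$ equal 1.

Take a cycle on the sites $q_{-1},q_0,\dots,q_m$ with its shortest-path metric. The edge $q_{i-1}q_i$ has length $r_i$ for $0\le i\le m$, and the closing edge $q_mq_{-1}$ has length $1+\delta$. Put $r_{-1}=1+\ell$. For a large integer $M$ and each $-1\le i\le m$, place $M^{m-i}$ points at $q_i$, each with the ball of radius $r_i$ as its similarity set. We separate coincident points at the end.

*Regularity.* Let $r'_0=\Lambda/\lambda$, and let $r'_i=r_i$ for $i\ne0$. Across each edge, $r'$ changes by at most $\ell$ times the length of the edge:

- across $q_{-1}q_0$ it changes by $(\Lambda-\lambda-L)/\lambda=\ell\Lambda$;
- across $q_0q_1$ it does not change;
- across $q_iq_{i+1}$, for $i\ge1$, it changes by $r_i-r_{i+1}\le\ell r_{i+1}$;
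- across $q_mq_{-1}$ it changes by $\ell$.

Thus $r'$ is $\ell$-Lipschitz. Since $r'_i\le r_i\le\lambda r'_i$, all indices $i,s$ satisfy
$$r_i\le\lambda r'_i\le\lambda r'_s+L\,d(q_i,q_s)\le\lambda r_s+L\,d(q_i,q_s).$$

*No fair center.* Fix $0\le i\le m$. The route from $q_i$ to $q_{-1}$ through the closing edge has length $1+\delta+\sum_{s>i}r_s$, which exceeds $r_i$. This is clear if $r_i=1$. If $r_i>1$, the sum contains at least $\Lambda+2$ unit terms, and $r_i\le\Lambda$.

Consequently $d(q_i,q_{i-1})=r_i$, and the ball of $q_i$ contains $q_{i-1}$ but no site of smaller index. For a point $j$ at $q_i$ and a point $x$ at any site, it follows that
$$A_j(x)\to d(q_{i-1},x)\qquad\text{as }M\to\infty.$$
There are two cases for a candidate center $x$.

- If $x$ is at $q_{i-1}$ with $0\le i\le m$, take $j$ at $q_i$. Then $d(j,x)=r_i\ge1$, while $A_j(x)\to0$.
- If $x$ is at $q_m$, take $j$ at $q_0$. Then $d(j,x)=\Lambda+1+\delta$, since the other route has length at least $\Lambda+2$. Also $A_j(x)\to1+\delta$, so (4) applies.

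For large $M$, every $x$ therefore has a point $j$ with $d(j,x)>\alpha A_j(x)$.

Finally, add a small $\varepsilon>0$ to every radius and to the distance between every two distinct points. This gives a metric with the same similarity sets. Regularity persists because $\lambda\ge1$, and the finitely many strict violations persist for small $\varepsilon$. Lemma 2.1 completes the proof. ∎

The second example uses few sites, by approaching the first site geometrically.

**Lemma 2.2.** *Let $\sigma\ge1$ and $\beta=1+\sigma$. Let $m$ be an integer with $2\le\alpha\le\frac12\beta^m-2$. There is a set of at most $\frac12\beta^{(m+1)^2}$ real numbers, with $\sigma$-round similarity sets, that has no fair center. If $\sigma=1$, the sets are balls.*

*Proof.* Put $N=\beta^m$, $M=\lfloor N\rfloor$ and $\eta=1/N$. The hypothesis gives $m\ge1$ and $\alpha\le M/2$. The sites are
$$q_{-1}=-\eta,\qquad q_i=\beta^{m-i}\quad(0\le i\le m).$$
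Place $M^{m-i}$ points at $q_i$ for each $-1\le i\le m$. The number of points is less than
$$2M^{m+1}\le2\beta^{m(m+1)}\le\tfrac12\beta^{(m+1)^2}.$$
For $i\ge0$, the similarity set of a point at $q_i$ consists of all points at $q_{i-1},q_i,\dots,q_m$. Less than a $1/M$ fraction of this set lies away from $q_{i-1}$. Points at $q_{-1}$, like those at $q_0$, have the whole space as their set.

For $i\ge1$, the farthest member of the set of $q_i$ is at distance $\sigma q_i$. Every non-member is at distance at least $\min\{q_i+\eta,\ (\beta^2-1)q_i\}>q_i$. So all sets are $\sigma$-round with strict inequality. In particular, they are balls when $\sigma=1$.

Consider a candidate center $x$.

- If $x$ is at $q_{i-1}$ with $1\le i\le m$, take $j$ at $q_i$. All of $\mathcal S_j$ lies in $(0,q_{i-1}]$, so
$$\alpha A_j(x)<\frac M2\cdot\frac{\beta q_i}{M}\le\sigma q_i=d(j,x).$$
- If $x$ is at $q_{-1}$ or $q_m$, take $j$ at $q_0$. Then $A_j(x)\le1+\eta+(N+\eta)/M$, so
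$$\alpha A_j(x)\le\alpha+\frac N2+\eta\Big(\alpha+\frac12\Big)<N-1\le d(j,x).$$

Thus no point is a fair center. The violations and the roundness inequalities are strict, so they persist when the points are moved slightly to distinct real numbers. ∎

**Proof of Theorem 1.3(2).** Apply Lemma 2.2 with $m=\lfloor h\rfloor-1$. The resulting space has at most $\kappa/2$ points, so the cardinality condition holds. Now apply Lemma 2.1. ∎

With $\sigma=1$, $\kappa=n$ and $k=2$, this instance has at most $n$ points. Since $\frac12 2^{\lfloor h\rfloor-1}\ge\frac18 2^h$, the negative half of Corollary 1.4 follows.

**Proof of Theorem 1.6.** Let $k=2$, and fix an integer $N\ge2\alpha$. On the real line, take the group $\{0,1\}$ and a second group of $N$ points in $[1+u,\,1+u+1/N]$ that includes $1+u$. Then $R^*_{unf}=1$ and $U=u$.

A solution of cost less than $u$ serves each group from a single center inside it. One of the points $0,1$ then travels distance 1, whereas the average over all points is at most $2/(N+2)<1/\alpha$. This violates (1). ∎

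## 3 Algorithms with bounded PoF

We first prove that fair centers exist above the thresholds. We then assemble them into a solution with $k$ centers.

### 3.1 Fair centers for regular sets and nearest neighbors

**Lemma 3.1.** *If the sets are $(\lambda,L)$-regular and $\alpha\ge\frac{1+\lambda}{1-L}$, every nonempty closed set $G$ has a fair center.*

*Proof.* Let $x\in G$ minimize
$$F(x)=\sum_{y\in G}\max\Big\{0,\ 1-\frac{d(x,y)}{a_x}\Big\}.$$
Fix $j\in G$. Only points of $\mathcal S_j$ contribute to $F(j)$, and they lie within distance $b_j\ge a_j$ of $j$. Hence
$$\sum_{y\in\mathcal S_j}\Big(1-\frac{d(x,y)}{a_x}\Big)\le F(x)\le F(j)\le\sum_{y\in\mathcal S_j}\Big(1-\frac{d(j,y)}{b_j}\Big).$$
With $t=A_j(j)/b_j\in[0,1]$, this says that $t\,a_x\le A_j(x)$. By (3) and regularity,
$$d(j,x)\le A_j(x)+t\,b_j\le A_j(x)+\lambda t\,a_x+tL\,d(j,x)\le(1+\lambda)A_j(x)+L\,d(j,x).$$
Rearranging gives $d(j,x)\le\alpha A_j(x)$. ∎

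**Lemma 3.2.** *Under the hypothesis of Theorem 1.5, every nonempty closed set $G$ has a fair center.*

*Proof.* Let $x\in G$ maximize $A_x(x)$. Among all sets of $K$ points, $\mathcal S_x$ has the least average distance to $x$. So $A_j(j)\le A_x(x)\le A_j(x)$ for every $j\in G$, and (3) gives $d(j,x)\le2A_j(x)$. ∎

### 3.2 Fair centers for arbitrary radii

Let $X$ be a finite metric space. A *request* is a set $P\subseteq X$ together with an *owner* $j_P$ at which $P$ is $\sigma$-round. A point may own many requests.

**Theorem 3.3.** *Let $\mathcal F$ be a family of requests whose cardinalities are within a factor $\kappa>1$ of each other. Put $\beta=1+\sigma$ and $T=\lceil\sqrt{\log_\beta\kappa}\,\rceil$. Then some $x\in X$ satisfies*
$$d(j_P,x)\le(1+5\beta^T)\,A_P(x)\qquad\text{for all }P\in\mathcal F.$$

The proof uses the parameters
$$g=\tfrac54\beta^T,\qquad\theta=1-\frac1{2g},\qquad\gamma=\frac\beta\theta,\qquad\tau_0=0,\qquad\tau_{t+1}=\gamma(\tau_t+1).$$
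The *scale* of a request is $D_P=A_P(j_P)$. Since $d(j_P,x)\le D_P+A_P(x)$ by (3), it suffices to find $x$ with

$$D_P\le4g\,A_P(x)\qquad\text{for all }P\in\mathcal F. \tag{5}$$

Call $P$ *concentrated* if $D_P>4g\,A_P(z)$ for some $z\in X$. All other requests satisfy (5) at every point. The key fact is that the owner of a concentrated request is far, on average, from every set that is not much smaller than the request.

**Lemma 3.4.** *If $P$ is concentrated and $Q\subseteq X$ is nonempty, then*
$$\sigma A_Q(j_P)\ge D_P\Big(1-\frac{|P|}{2g|Q|}\Big).$$

*Proof.* Take $z$ with $A_P(z)<D_P/(4g)$. Summing $A_P(y)\le d(y,z)+A_P(z)$ over $y\in P$ gives
$$\sum_{y\in P}A_P(y)\le2|P|A_P(z)\le\frac{|P|D_P}{2g}.$$
For $y\notin P$, roundness gives $\sigma\,d(j_P,y)\ge D_P$. For $y\in P$, inequality (3) gives $\sigma\,d(j_P,y)\ge d(j_P,y)\ge D_P-A_P(y)$. Summing over $y\in Q$, we obtain
$$\sigma|Q|A_Q(j_P)\ge|Q|D_P-\sum_{y\in P}A_P(y)\ge|Q|D_P-\frac{|P|D_P}{2g}.\qquad∎$$

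Let $s$ be the largest cardinality in $\mathcal F$. A request $P$ has *level* $t$ if $sg^{-t-1}<|P|\le sg^{-t}$. Because $g^T>\beta^{T^2}\ge\kappa$, all levels lie in $\{0,\dots,T-1\}$.

If $Q$ has a smaller level than $P$, then $|P|\le|Q|$. If they have the same level, then $|P|\le g|Q|$. Lemma 3.4 therefore yields the following.

**Corollary 3.5.** *Let $P$ be a concentrated request of level $t$, and let $Q\in\mathcal F$.*

- *If $Q$ has level less than $t$, then $D_P\le(\sigma/\theta)A_Q(j_P)$.*
- *If $Q$ has level $t$, then $D_P\le2\sigma A_Q(j_P)$.*

Algorithm 1 visits the levels from the largest sets to the smallest, and moves at most once per level. That one move repairs the whole level, and it weakens the guarantee for earlier levels by a factor of only about $\beta$.

> **Algorithm 1: Finding a fair center**
>
> 1. Let $x$ be any point of $X$.
> 2. For $t=0,\dots,T-1$:
>    - Let $V$ be the set of concentrated requests $P$ of level $t$ with $D_P>\tau_tA_P(x)$.
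>    - If $V\ne\emptyset$, choose $P\in V$ with the largest $D_P$ and set $x\leftarrow j_P$.
> 3. Return $x$.

**Lemma 3.6.** *After iteration $t$, every concentrated request $Q$ of level at most $t$ satisfies $D_Q\le2\tau_{t+1}A_Q(x)$.*

*Proof.* We use induction on $t$. Let $x$ be the point at the start of iteration $t$. Every concentrated $Q$ of level less than $t$ satisfies $D_Q\le2\tau_tA_Q(x)$; for $t=0$ this is vacuous. If $V=\emptyset$, the claim follows from $\tau_t\le\tau_{t+1}$.

Otherwise let $P$ be the chosen request, and let $j=j_P$ be the new point. By (3) and $P\in V$,
$$\tau_t\,d(x,j)\le\tau_tD_P+\tau_tA_P(x)\le(\tau_t+1)D_P.$$
Applying (3) again, every request $Q$ satisfies

$$\tau_tA_Q(x)\le(\tau_t+1)\big(A_Q(j)+D_P\big). \tag{6}$$

Let $Q$ be concentrated and of level at most $t$. We use Corollary 3.5 in each of three cases.

- **$Q\in V$.** By the choice of $P$, and because $\tau_{t+1}\ge\gamma>\sigma$,
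$$D_Q\le D_P\le2\sigma A_Q(j)\le2\tau_{t+1}A_Q(j).$$
- **$Q$ has level $t$ and $Q\notin V$.** By (6), and because $1+2\sigma\le2\gamma$,
$$D_Q\le\tau_tA_Q(x)\le(\tau_t+1)(1+2\sigma)A_Q(j)\le2\tau_{t+1}A_Q(j).$$
- **$Q$ has level less than $t$.** By the inductive hypothesis and (6), and because $1+\sigma/\theta\le\gamma$,
$$D_Q\le2\tau_tA_Q(x)\le2(\tau_t+1)(1+\sigma/\theta)A_Q(j)\le2\tau_{t+1}A_Q(j).\qquad∎$$

**Proof of Theorem 3.3.** Since $\gamma\ge2$, we have $\tau_T=\gamma+\dots+\gamma^T\le2\gamma^T$. Bernoulli's inequality and $\beta\ge2$ give
$$\theta^T\ge1-\frac{T}{2g}\ge1-\frac25\cdot\frac{T}{2^T}\ge\frac45.$$
Thus $\gamma^T\le\frac54\beta^T=g$, and so $2\tau_T\le4g$. By Lemma 3.6 with $t=T-1$, the output of Algorithm 1 satisfies (5). ∎

### 3.3 From fair centers to k centers

**Lemma 3.7.** *Suppose every nonempty closed set has a fair center. Then an inexpensive solution exists and can be found in polynomial time.*

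*Proof.* A fair center of a given closed set can be found by testing each of its points. We achieve the two terms of (2) separately.

*The first term.* We use the following result [5, Algorithms 1 and 3, Observation 3.1, Corollaries 3.5 and 3.6, Lemma 3.12].

> For $\alpha\ge2$ and $R\ge\max\{R^*_{unf},R_m\}$, one can compute in polynomial time a partition of $\mathcal C$ into closed sets $\mathcal C_N,G_1,\dots,G_p$, where each $G_i$ has diameter at most $4R$. One can also compute an assignment of $\mathcal C_N$ to at most $k-p$ centers that has cost at most $5R$ and satisfies (1) on $\mathcal C_N$.

Serving each $G_i$ from a fair center completes this to a fair solution with at most $k$ centers and cost at most $5R$.

*The second term.* Let $R\ge\max\{R^*_{unf},U\}$. Every component $G$ of $H_R$ is closed. The unfair optimum serves $G$ from $k_G\ge1$ centers inside $G$, and $\sum_Gk_G\le k$. We serve each $G$ fairly with at most $k_G$ centers and cost at most $10R$.

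If $G$ has diameter at most $10R$, we use a fair center of $G$.

Otherwise take $v,v'\in G$ with $d(v,v')>10R$. Extend $\{v,v'\}$ to a maximal set $Z\subseteq G$ with pairwise distances greater than $2R$. No two points of $Z$ share an optimal center, so $|Z|\le k_G$. By maximality, every point of $G$ is within $2R$ of $Z$.

We claim that each $j\in G$ has a point of $Z$ at a distance in $[5R,10R]$. Without loss of generality $d(j,v)>5R$, and we are done unless $d(j,v)>10R$. In that case follow a path in $H_R$ from $j$ to $v$. Its first point $y$ with $d(j,y)\ge7R$ has $d(j,y)<8R$. Any point of $Z$ within $2R$ of $y$ proves the claim.

Assign each $j$ to such a point. All service distances in $G$ are then within a factor 2 of each other, so (1) holds on $G$.

*Running time.* Both $\max\{R^*_{unf},R_m\}$ and $\max\{R^*_{unf},U\}$ are distances between two points. We run the two procedures for every such distance $R$, and keep the cheapest output that is fair and has at most $k$ centers. ∎

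**Proof of Theorems 1.2(1), 1.3(1) and 1.5.** In each case every nonempty closed set $G$ has a fair center. For Theorems 1.2 and 1.5 this is Lemma 3.1 and Lemma 3.2, respectively. For Theorem 1.3, apply Theorem 3.3 to $X=G$, with the request $\mathcal S_j$ owned by $j$ for each $j\in G$. Lemma 3.7 then gives the solution. ∎

The positive half of Corollary 1.4 is the case $\sigma=1$, $\kappa=n$, $R_m\le2R^*_{unf}$.

Since Theorem 3.3 allows several requests per point, the planner does not even need to learn the individual radii.

**Corollary 3.8.** *Let $\alpha\ge10\cdot2^{\sqrt{\log n}}+1$. Given only $(\mathcal C,d)$, $k$ and a number $R\ge R^*_{unf}$, one can compute in polynomial time a solution with at most $k$ centers and cost at most $10R$ that is fair for every choice of balls $\mathcal S_j=B(j,r_j)$ with $r_j\le R$.*

*Proof.* Each such ball lies in one component $G$ of $H_R$, and it is a ball of the metric space $G$. Use the second construction in Lemma 3.7.

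On components of diameter greater than $10R$, that construction does not depend on the similarity sets. On every other component $G$, choose the center by applying Theorem 3.3 to the family of all balls of $G$, with $\sigma=1$ and $\kappa=n$. This family has at most $n^2$ requests, so the center can be found in polynomial time. ∎
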